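# Which Partial Orderings Make Model Averaging over Bayesian Networks Tractable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact model averaging over Bayesian networks with at most $k$ parents per node takes polynomial time when a total ordering of the $N$ variables is known. We study the case where only a partial ordering $\pi$ is known, and the average ranges over all networks having a topological order that extends $\pi$. Let $I(\pi)$ be the number of ideals of $\pi$. Dynamic programming computes the average in $O(I(\pi)^3N^{k+1})$ operations. For every fixed $k\ge2$ we prove two converses that hold for every single $\pi$.

Unconditionally, any sum-product circuit for the sum over structures has size at least $c\,(I(\pi)/(N+1))^c$, for a constant $c>0$. Assuming the non-uniform exponential time hypothesis at all large input lengths, any Boolean circuit that approximates a model-averaged class probability within $1/20$ on every polynomial-size database has size at least $I(\pi)^c-N^{O(1)}$. This holds with binary variables, complete data, a uniform structure prior and K2 parameter priors. Under that hypothesis, a family of partial orderings admits polynomial-time exact averaging, approximate prediction, or optimal structure selection if and only if its members have polynomially many ideals.

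Both converses rest on a new combinatorial theorem: every partial ordering contains two mutually incomparable sets, each having at least $\frac12(I(\pi)/(N+1))^{1/28}$ ideals.

**Keywords:** Bayesian networks, Bayesian model averaging, classification, partial orderings, complexity dichotomy

## 1. Introduction

A Bayesian who does not know the structure of a Bayesian network predicts by weighting every structure with its posterior probability. Under the usual priors, the weight of a structure is a product with one factor per variable. The only obstacle to summing these products is that the parent sets must together form an acyclic graph.

A known ordering of the variables removes this obstacle. Buntine (1991) and Friedman and Koller (2003) used this fact to sum over structures, and Dash and Cooper (2004) used it to obtain exact model-averaged predictions. Dash and Cooper state their result for a partial ordering into levels, but they forbid arcs within a level. Their class therefore lies inside the class of any total ordering that refines the levels. An expert who cannot order two variables usually cannot rule out an arc between them either. We ask what averaging costs when such pairs are left open. *Exactly how much must be known about the ordering for model averaging to be tractable?*

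The known algorithms visit the *ideals* of the partial ordering, which are the sets of variables that could come first. Parviainen and Koivisto (2013) find an optimal network in this way. Niinimäki, Parviainen and Koivisto (2016) sum over the compatible orderings, extending the subset recursion of Koivisto and Sood (2004). Having few ideals is thus sufficient for tractability. It is not evident that it is necessary, since an ordering with many ideals might have other structure that an algorithm could exploit.

The known hardness results concern particular worst cases. With no ordering, selection is NP-hard (Chickering, 1996; Chickering, Heckerman and Meek, 2004) and weighted summation is #P-hard (Harviainen and Koivisto, 2023). Restrictions on the graph of candidate arcs have been studied through various parameters (Ordyniak and Szeider, 2013; Ganian and Korchemna, 2021). In those reductions the restriction is built to suit the proof. Here the restriction is arbitrary, and the proof must work inside it without adding variables.

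The closest results of this kind concern inference, where large treewidth is an obstacle in every graph under complexity assumptions (Chandrasekaran, Srebro and Harsha, 2008; Kwisthout, Bodlaender and van der Gaag, 2010; see also Marx, 2010). Those bounds lose at least a logarithmic factor in the exponent. Ours lose only a constant factor, and this is what locates the boundary of polynomial time exactly. We know of no earlier lower bound for learning or averaging networks that applies to every partial ordering.

Our contributions, for any fixed in-degree bound $k\ge2$, are the following. (1) We prove that a partial ordering with many ideals contains two mutually incomparable parts that both have many ideals (Theorem 2). (2) We deduce, with no complexity assumption, that dynamic programming over ideals is optimal up to a polynomial among sum-product circuits, for every partial ordering (Theorem 3). (3) We embed maximum satisfiability with $\Omega(\log(I(\pi)/(N+1)^2))$ variables into one classification query on an ordinary database, under any given $\pi$ (Theorem 4). (4) Under the non-uniform exponential time hypothesis, we obtain a dichotomy covering all families of partial orderings (Theorem 5).

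Section 2 fixes notation and derives the upper bound from known techniques. Section 3 proves the combinatorial theorem, the circuit bound and the reduction. Section 4 gives the dichotomy and applies it to three kinds of prior knowledge, and Section 5 discusses its scope.

## 2. Previous Results

This section defines the averaging problem and recalls how it reduces to the evaluation of one polynomial.

### 2.1 Assumptions and Notation

Let $V$ be a set of $N\ge2$ variables and let $\pi$ be a partial ordering of $V$. The integer $k\ge2$ is fixed. We write $\log$ for the binary logarithm.

**Definition 1 (Compatible structures)** *The class $\mathcal M_k^\pi$ consists of the directed acyclic graphs on $V$ that have in-degree at most $k$ and have a topological order extending $\pi$.*

For a total ordering this is the class of Dash and Cooper. For the empty ordering it contains all networks of in-degree at most $k$.

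A subset of $V$ always carries the ordering induced by $\pi$. Every linear extension of a subset can be completed to a linear extension of $\pi$. To exhibit a member of $\mathcal M_k^\pi$, it is therefore enough to give a compatible structure on a subset and leave the other variables isolated.

**Definition 2 (Ideals)** *An ideal of $U\subseteq V$ is a set $X\subseteq U$ that contains all predecessors in $U$ of each of its members. We write $I(U)$ for the number of ideals of $U$, and $I(\pi)=I(V)$.*

An ideal is determined by its maximal elements, so $I(U)$ also counts the antichains of $U$. Hence $I(U)$ is unchanged by reversing the ordering, and
$$|U|+1\le I(U)\le2^{|U|},\qquad I(U\cup\{v\})\le2I(U).$$
Two disjoint sets are *mutually incomparable* if no member of one is comparable to a member of the other.

The *width* of $U$ is the size of its largest antichain. By Dilworth's (1950) theorem, a set of width $w$ can be partitioned into chains $C_1,\dots,C_w$. An ideal $X$ meets each chain in an initial segment. We identify it with the vector of its *coordinates* $X_i=|X\cap C_i|$.

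**Assumption 1 (Standard Bayesian setting)** *The variables are discrete, and the database $D$ consists of complete records. Parameters have independent Dirichlet priors that depend only on a variable and its parent set. The structure prior on $\mathcal M_k^\pi$ is proportional to a product of local factors $p(v,Pa_v)$.*

The *basic setting* is the special case with binary variables, a uniform structure prior, and all Dirichlet hyperparameters equal to one. The last choice is the K2 prior of Cooper and Herskovits (1992).

### 2.2 Prediction as a Sum over Structures

Introduce an indeterminate $t_{v,S}$ for each variable $v$ and each parent set $S$ of size at most $k$. The *structure polynomial* is
$$\Phi_\pi(t)=\sum_{G\in\mathcal M_k^\pi}\ \prod_{v\in V}t_{v,Pa_v(G)}.$$
Let $\rho_{v,S}$ be $p(v,S)$ times the local marginal likelihood of $v$ with parents $S$. For a complete configuration $x$, let $\tilde\theta_{v,S}(x)$ be the posterior mean of the probability of $x_v$ given $x_S$. As in Dash and Cooper (2004),
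$$P(x\mid D)=\frac{\Phi_\pi\big(\rho\,\tilde\theta(x)\big)}{\Phi_\pi(\rho)},\tag{1}$$
where the product is taken entry by entry. The distribution of a class variable given all other variables follows by normalizing Equation 1.

A *sum-product circuit* is an acyclic circuit of binary sum and product gates whose inputs are indeterminates and nonnegative constants. Its size is its number of nodes.

### 2.3 Averaging by Dynamic Programming over Ideals

The next theorem combines the recursion over ideals cited in Section 1 with the layering of a graph by its sources (Kuipers and Moffa, 2017; Talvitie, Vuoksenmaa and Koivisto, 2019). We include it for completeness.

**Theorem 1** *The polynomial $\Phi_\pi$ has a sum-product circuit of size $O(I(\pi)^3N^{k+1})$, which can be constructed in time polynomial in $I(\pi)$ and $N$.*

**Proof:** Let $R_v$ be the set of strict $\pi$-predecessors of $v$. For a choice of parent sets, put $U_0=\emptyset$ and $U_{j+1}=\{v:Pa_v\cup R_v\subseteq U_j\}$. These sets form an increasing sequence of ideals, which reaches $V$ exactly when the graph is compatible with $\pi$.

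A given sequence $\emptyset=U_0\subsetneq\dots\subsetneq U_\ell=V$ arises if and only if, for each $v\in U_{j+1}\setminus U_j$, the set $Pa_v\cup R_v$ is contained in $U_j$ and, when $j\ge1$, is not contained in $U_{j-1}$. This is a separate condition on each parent set.

For a nonempty ideal $U'$, let $Z(\emptyset,U')=\prod_{v\in U'}t_{v,\emptyset}$ if all members of $U'$ are minimal, and let it be zero otherwise. For ideals $\emptyset\ne U'\subsetneq U''$, let
$$Z(U',U'')=\sum_{U\subsetneq U'}Z(U,U')\prod_{v\in U''\setminus U'}\ \sum_{\substack{|S|\le k,\ S\cup R_v\subseteq U'\\ S\cup R_v\not\subseteq U}}t_{v,S},$$
where $U$ ranges over ideals. Then $\Phi_\pi=\sum_{U\subsetneq V}Z(U,V)$. Each triple of ideals costs $O(N^{k+1})$ gates. The ideals can be listed by starting from $\emptyset$ and adding one variable at a time. □

Replacing sums by maxima in this circuit yields a most probable structure.

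## 3. Lower Bounds for Every Partial Ordering

Both lower bounds use two mutually incomparable sets $A$ and $B$. An ideal of $A$ stores information, and variables in $B$ read it through their choice of parents. We first show that suitable sets always exist.

### 3.1 Splitting a Partial Ordering

**Definition 3 (Regular family)** *A finite nonempty set $F\subseteq\mathbb Z^w$ is regular with branching $(d_1,\dots,d_w)$ if, for each $i$, every prefix of length $i-1$ occurring in $F$ extends to exactly $d_i$ prefixes of length $i$ occurring in $F$.*

Such a family has $\prod_i d_i$ members. Choosing coordinates from left to right gives the following property.

**(R)** For $J\subseteq\{1,\dots,w\}$, at most $\prod_{i\in J}d_i$ members of $F$ take prescribed values on all coordinates outside $J$.

The counting identity in the next proof is familiar from the theory of lexicographic standard monomials (Felszeghy, Ráth and Rónyai, 2006).

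**Lemma 1** *Every finite nonempty $F\subseteq\mathbb Z^w$ has a regular subfamily $F'$ with $|F|\le2^w|F'|^2$.*

**Proof:** Let $\mathcal D(F)$ be the set of branchings of regular subfamilies of $F$. We show by induction on $w$ that $|\mathcal D(F)|=|F|$. The case $w=0$ is trivial.

For each first coordinate $a$ occurring in $F$, let $F_a$ be the set of its continuations. A vector $(d_1,d')$ lies in $\mathcal D(F)$ exactly when $d_1\ge1$ and at least $d_1$ values $a$ satisfy $d'\in\mathcal D(F_a)$. Hence
$$|\mathcal D(F)|=\sum_a|\mathcal D(F_a)|=\sum_a|F_a|=|F|.$$
If $F'$ is a largest regular subfamily, then
$$|F|\le\sum_{d\in\mathcal D(F)}\frac{|F'|^2}{\prod_i d_i^2}\le|F'|^2\Big(\sum_{j\ge1}j^{-2}\Big)^w\le2^w|F'|^2.\qquad\square$$

**Lemma 2** *In a partially ordered set of width at most $w$, at most $2^{5w}K^4$ ideals $Y$ satisfy $I(Y)\le K$.*

**Proof:** Let $F$ be the family of these ideals, which we may assume nonempty. View it as a subset of $\mathbb Z^w$, padding the chain partition with empty chains if needed. Take $F'$ from Lemma 1, with branching $(d_i)$.

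For $Y,Z\in F'$ put $J(Y,Z)=\{i:Z_i>Y_i\}$. If $Y$ and $Z$ are independent and uniform on $F'$, then by symmetry each $i$ lies in $J(Y,Z)$ with probability at most $1/2$. We can therefore fix $Y$ so that, for uniform $Z$ and $J=J(Y,Z)$,
$$E\sum_{i\in J}\log d_i\le\tfrac12\log|F'|.$$

The set $Y\cap Z$ is an ideal of $Y$, so it takes at most $K$ values. The set $J$ takes at most $2^w$ values. Together they determine $Z_i$ for every $i\notin J$, because there $Z_i=(Y\cap Z)_i$. By (R), the entropy of $Z$ satisfies
$$\log|F'|=H(Z)\le H(Y\cap Z)+H(J)+H(Z\mid Y\cap Z,J)\le\log K+w+\tfrac12\log|F'|.$$
Thus $|F'|\le4^wK^2$, and $|F|\le2^w|F'|^2\le2^{5w}K^4$. □

**Theorem 2** *For a partial ordering $\pi$ of $N$ elements, let $K$ be the maximum of $\min\{I(A),I(B)\}$ over mutually incomparable, possibly empty, sets $A,B$. Then*
$$K^2\le I(\pi)\le2^{14}(N+1)K^{28}.$$

**Proof:** The first inequality holds because $I(A\cup B)=I(A)I(B)$.

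Let $w$ be the width of $\pi$. Halving a largest antichain shows that $K\ge2^{\lfloor w/2\rfloor}$, so $2^w\le2K^2$.

For any two ideals $X$ and $Y$, the sets $X\setminus Y$ and $Y\setminus X$ are mutually incomparable. Indeed, a predecessor of a member of $Y$ lies in $Y$, and likewise for $X$. Therefore
$$\min\{I(X\setminus Y),\,I(Y\setminus X)\}\le K.\tag{2}$$

Fix a linear extension of $\pi$, and let $W_j$ consist of its first $j$ elements. Given an ideal $Y$, let $j\in\{0,\dots,N\}$ be least such that $I(Y\setminus W_j)\le K$. Such a $j$ exists because $Y\setminus W_N$ is empty. If $j\ge1$, minimality and Equation 2 give $I(W_{j-1}\setminus Y)\le K$, and so $I(W_j\setminus Y)\le2K$. The last inequality also holds for $j=0$.

The ideal $Y$ is determined by $j$, $Y\setminus W_j$ and $W_j\setminus Y$. The second of these is an ideal of $V\setminus W_j$. The third is an ideal of $W_j$ under the reversed ordering. Applying Lemma 2 to each,
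$$I(\pi)\le(N+1)\cdot2^{5w}K^4\cdot2^{5w}(2K)^4\le2^{14}(N+1)K^{28}.\qquad\square$$

The factor $N+1$ is needed, since a total ordering has $K=1$. Fox (2006) proved a bipartite analogue of Dilworth's theorem in which sets are measured by their size, and there a logarithmic loss is unavoidable. Theorem 2 measures a set $A$ by $\log I(A)$ and, apart from the additive term $\log(N+1)$, loses only a constant factor.

We also need a version of Lemma 1 that does not involve the width.

**Lemma 3** *Every partially ordered set $A$ has a chain partition and a regular family of ideals, with branching $(d_i)$, such that the integers $\beta_i=\lfloor\log d_i\rfloor$ satisfy $\sum_i\beta_i\ge\frac16\log I(A)$.*

**Proof:** Partition $A$ into $w$ chains, where $w$ is its width. Let $\Delta$ be the largest size of a regular family of ideals.

A largest antichain has exactly one element in each chain. Take all elements strictly below some member of this antichain, and add an arbitrary subset of the antichain. The resulting ideals form a regular family with every $d_i=2$, so $\Delta\ge2^w$. Lemma 1 now gives $I(A)\le2^w\Delta^2\le\Delta^3$. Finally, $\lfloor\log d\rfloor\ge\frac12\log d$ for every integer $d\ge1$. □

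### 3.2 Sum-Product Circuits

The next bound allows arbitrary positive coefficients. It therefore also covers circuits that approximate $\Phi_\pi$ coefficient by coefficient, and circuits that count each graph once for every compatible topological order. The proof uses the standard exchange argument for monotone circuits (Jerrum and Snir, 1982), combined with expander graphs as in Bova, Capelli, Mengel and Slivovsky (2016).

**Theorem 3** *There is a constant $c>0$ such that the following holds for every $k\ge2$ and every $\pi$. Any sum-product circuit whose output has the same monomials as $\Phi_\pi$ has size at least $c\,(I(\pi)/(N+1))^c$.*

**Proof:** Take $A,B,K$ from Theorem 2. It suffices to prove a bound $K^{\Omega(1)}$ for large $K$. Apply Lemma 3 to $A$, obtaining chains $C_i$, a regular family $F$ and integers $\beta_i$.

There is an $\alpha>0$ such that, for every large even $s$, some 3-regular graph on $s$ vertices has at least $\alpha|U|$ edges leaving each vertex set $U$ with $|U|\le s/2$ (Bollobás, 1988). Take such a graph, with $s$ the largest even integer not exceeding $\frac16\log K$, and number its edges $1,\dots,r$, where $r=3s/2$. Assign its vertices to chains so that $C_i$ receives at most $\beta_i$ of them.

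*The structures.* Since $|B|\ge\log K\ge2r$, we can name variables $c_1,f_1,\dots,c_r,f_r$ of $B$ in an order compatible with $\pi$. Call the $c_j$ *checkers*. Checker $c_j$ *watches* the one or two chains assigned to the ends of edge $j$. For $X\in F$, define $G_X$ as follows.

- The parents of $c_j$ are the top elements of the nonempty sets $X\cap C_i$, over the chains it watches.
- The parents of $f_j$ are $c_j$ and, if $j>1$, $f_{j-1}$.
- Every member of $A\setminus X$ has the single parent $f_r$.

All other variables have no parents. The order $X,\ c_1,f_1,\dots,c_r,f_r,\ A\setminus X$ shows that $G_X\in\mathcal M_k^\pi$.

*Exchanging subtrees.* A *parse tree* unfolds the circuit from its output, keeping one input of each sum and both inputs of each product. Since nothing cancels, the monomials of the output are those of the parse trees with no zero leaf.

Fix a parse tree for each $G_X$. Descend from its root, always entering a subtree that contains the indeterminates of the most checkers. We reach a subtree involving between $r/3$ and $2r/3$ checkers. Assign $X$ to the gate at the root of this subtree.

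Suppose $X$ and $X'$ are assigned to the same gate. Exchanging their subtrees produces two further monomials of the output. Every such monomial has exactly one indeterminate per variable, so the two subtrees involve the same set $V_1$ of variables. Put $V_2=V\setminus V_1$. Both graphs obtained by using $G_X$ on one of $V_1,V_2$ and $G_{X'}$ on the other must be acyclic.

Call a chain *cut* if it is watched from both $V_1$ and $V_2$. We claim that $X_i=X'_i$ for every cut chain $C_i$. Suppose instead that $X_i>X'_i$, and let $u$ be the top element of $X\cap C_i$. Some checker $c_j$ watching $C_i$ lies in the part not containing $u$. Using $G_X$ on the part of $c_j$ and $G_{X'}$ on the part of $u$ creates the cycle
$$u\to c_j\to f_j\to\dots\to f_r\to u.$$
This proves the claim.

*Counting.* The partition $V_1,V_2$ divides the edges of the expander into two classes, each with at least $s/2$ edges. Each class therefore touches at least $s/3$ vertices. Let $U_0$ be the set of vertices touched by both classes. Among the two sets of vertices touched by one class only, let $U$ be the smaller. Then $s/3-|U_0|\le|U|\le s/2$, and every edge leaving $U$ ends in $U_0$. Thus $\alpha(s/3-|U_0|)\le3|U_0|$, which gives $|U_0|\ge\kappa s$ for $\kappa=\alpha/(9+3\alpha)$.

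Every vertex of $U_0$ is assigned to a cut chain, so the $\beta_i$ of the cut chains sum to at least $\kappa s$. By the claim and (R), each gate receives at most $2^{-\kappa s}|F|$ members of $F$. There are therefore at least $2^{\kappa s}=K^{\Omega(1)}$ gates. □

### 3.3 Encoding Satisfiability in the Choice of a Structure

Theorem 3 leaves open algorithms that subtract, as the matrix-tree method does (Meila and Jaakkola, 2000). It also leaves open algorithms that exploit the form of Dirichlet scores. To address these we give a reduction.

An instance of *Max-2-Sat of size $n$* consists of $r$ clauses, $1\le r\le n$, each with at most two literals over $n$ Boolean variables, and an integer $0\le\tau\le r$. Let $\mathrm{opt}$ be the largest number of clauses that can be satisfied at once. The instance is *positive* if $\mathrm{opt}\ge\tau$.

**Lemma 4** *Suppose $\log I(A)\ge48n$. Then there are a chain partition of $A$ and Boolean functions $\xi_1,\dots,\xi_n$ on its ideals, each depending on a single coordinate, such that $\xi=(\xi_1,\dots,\xi_n)$ maps the ideals of $A$ onto $\{0,1\}^n$.*

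**Proof:** Take the regular family $F$ of Lemma 3, and put $s=\sum_i\beta_i\ge8n$. Choose independent uniformly random maps $h_i:\{0,\dots,|C_i|\}\to\{0,1\}^{\beta_i}$. Let $h(X)\in\{0,1\}^s$ be the concatenation of the strings $h_i(X_i)$.

Fix a target string, and search for a preimage in $F$ one coordinate at a time. Step $i$ offers $d_i\ge2^{\beta_i}$ distinct values. Given the earlier steps, it succeeds with probability at least
$$1-(1-2^{-\beta_i})^{2^{\beta_i}}\ge(3/4)^{\beta_i}.$$
For $\beta_i\le1$ this is an equality, and for $\beta_i\ge2$ it follows from $1-1/e>9/16$. Hence for some choice of the maps, $h$ takes at least $2^s(3/4)^s=(3/2)^s$ values.

Let $q$ be the largest number of bit positions on which the image of $h$ shows all $2^q$ patterns. The Sauer–Shelah lemma (Sauer, 1972) bounds the size of the image by $\sum_{j\le q}\binom sj$, which is at most $4^q(5/4)^s$. Thus $4^q\ge(6/5)^s\ge2^{s/4}$, and $q\ge s/8\ge n$. Let the functions $\xi_a$ be $n$ of these bits. □

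We now build a weighted family of $(k+1)$-element subsets of $V$. In a structure $G$, a variable $v$ *covers* a set $T$ if $T=\{v\}\cup Pa_v$. A variable covers at most one set. A set can be covered only by its last member in a topological order. The *weight* $\lambda(G)$ is the total weight of the sets covered in $G$.

**Procedure 1 (Weighted sets)**

*Given:* pairwise mutually incomparable sets $A$, $B$ and $\{z\}$ with $|B|\ge3n+k+5$; chains and functions $\xi$ for $A$ as in Lemma 4; and a Max-2-Sat instance of size $n$.

1. Name variables of $B$, in an order compatible with $\pi$,
$$y_1,\dots,y_k,\ e,e',\ g_0,\ c_1,f_1,g_1,\ \dots,\ c_r,f_r,g_r,\ f_*,g_*.$$
Call the $y_i$ *anchors* and the $c_j$ *checkers*. Put $A^+=A\cup\{e,e'\}$, and write $\langle a,b,c\rangle=\{a,b,c,y_3,\dots,y_k\}$.

2. The truth of clause $j$ under $\xi(X)$ depends on at most two chains. Call them $L_j$ and $L'_j$, taking $L'_j=\emptyset$ if only one is involved. Write the truth value as $\sigma_j(p,p')\in\{0,1\}$, where $p=|X\cap L_j|$ and $p'=|X\cap L'_j|$. Let $\mathrm{sat}(X)$ be the number of clauses satisfied by $\xi(X)$.

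3. Let $u_{j,p}$ be the $p$-th element of $L_j$, with $u_{j,0}=e$. Let $u'_{j,p'}$ be the $p'$-th element of $L'_j$, with $u'_{j,0}=e'$. For $u\in A$ put $\omega(u)=2\,|\{j:u\in L_j\cup L_j'\}|$, and extend $\omega$ additively to subsets of $A$. Put
$$\delta=\omega(A)+2\,\mathrm{sat}(A)-2\tau+1.$$

4. Output the following sets $T$ with weights $\lambda_T$.

| Type | Sets | Weight |
|---|---|---|
| check | $\langle c_j,u_{j,p},u'_{j,p'}\rangle$ for all $j,p,p'$ | $2(p+p'+\sigma_j(p,p'))$ |
| base | $\langle u,y_1,y_2\rangle$ for $u\in A^+$ | $\Lambda$ |
| late | $\langle u,z,y_2\rangle$ for $u\in A$ | $\Lambda+\omega(u)$ |
| frame | $\langle g_0,y_1,y_2\rangle$; and $\langle f_j,c_j,g_{j-1}\rangle$, $\langle g_j,f_j,c_j\rangle$ for $1\le j\le r$ | $\Gamma$ |
| frame | $E_1=\langle f_*,g_r,y_2\rangle$, $E_2=\langle g_*,f_*,g_r\rangle$ | $\Omega+\Gamma$ |
| switch | $T_0=\langle z,y_1,y_2\rangle$ | $\Omega$ |
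| switch | $T_1=\langle z,g_*,y_1\rangle$ | $\Omega+\delta$ |

Call the check, base and late sets *light*. The constants are:

- $\Lambda$ is $1+\omega(A)$ plus the total weight of all check sets;
- $\Gamma$ is $1+|\delta|$ plus the total weight of all light sets;
- $\Omega=400M^2\Gamma$, where $M$ is the number of sets in the table.

The sets are distinct, and their weights are nonnegative integers bounded by a polynomial in $N$. The weight of a check set is nondecreasing in $p$ and in $p'$. For an ideal $X$ of $A$, take for each $j$ the check set with $p=|X\cap L_j|$ and $p'=|X\cap L'_j|$. We call these the *check sets of $X$*. Their total weight is
$$\omega(X)+2\,\mathrm{sat}(X).\tag{3}$$

**Lemma 5** *Every structure of maximum weight in $\mathcal M_k^\pi$ covers exactly one switch. That switch is $T_1$ if the instance is positive, and $T_0$ otherwise.*

**Proof:** Let $W$ be $\Omega$ plus the total weight of all frame sets, and put
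$$\ell_0=|A^+|\Lambda+2\omega(A)+2\,\mathrm{sat}(A),\qquad\ell_1=|A^+|\Lambda+\omega(A)+2\,\mathrm{opt}.$$

*Step 1: two attainable weights.* Choose an ideal $X$ of $A$ with $\mathrm{sat}(X)=\mathrm{opt}$, and use the order
$$y_1,\dots,y_k,\ e,e',\ X,\ g_0,c_1,\dots,g_*,\ z,\ A\setminus X.$$
Let each frame set and $T_1$ be covered by its first-listed member. Let $e$, $e'$ and the members of $X$ cover their base sets, and let the other members of $A$ cover their late sets. Let the checkers cover the check sets of $X$. By Equation 3, the weight is $W+\delta+\ell_1$.

Next use the order
$$y_1,\dots,y_k,\ z,\ e,e',\ A,\ g_0,c_1,\dots,g_*.$$
Cover the frame sets, $T_0$, the base sets of $e$ and $e'$, all late sets, and the check sets of $A$. The weight is $W+\ell_0$. Both orders respect $\pi$.

*Step 2: the frame is covered.* Every variable in $E_1\cup E_2\cup T_0\cup T_1$ lies in at least two of these four sets. The last such variable can cover only one of them, so no structure covers all four.

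Suppose a structure does not cover all frame sets and exactly one switch. Then it misses a frame set or misses both switches, and if it covers both switches it misses $E_1$ or $E_2$. In each case the frame sets and switches contribute at most $W-\Gamma+|\delta|$. By the choice of $\Gamma$, its weight is below $W$, which is not the maximum.

From now on let $G$ cover all frame sets and exactly one switch. Fix a topological order of $G$ extending $\pi$. Let $y$ be the last anchor, and let $y'$ be the last of $z,y_2,\dots,y_k$.

*Step 3: the position of $z$.* Suppose $T_1$ is covered. Consider the frame sets together with $T_1$. The last variable in their union must cover each of them that contains it, so it lies in only one. The only such variable is $z$. Hence $z$ covers $T_1$ and follows all anchors and checkers.

If $T_0$ is covered, it is covered by $z$ or by $y$. So one of the following always holds:

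(a) $z$ follows $y$ and covers a switch;

(b) $y$ follows $z$ and covers $T_0$.

*Step 4: who covers the light sets.* Call the base and late sets *large*. Outside $A^+$, only $y$ can cover a base set, and only $y'$ can cover a late set. In case (a), $y'=z$ is occupied by a switch. In case (b), $y$ is. So at most one variable outside $A^+$ covers a large set.

If one does, the first member $u^*$ of $A^+$ precedes that variable. In either case $u^*$ then precedes both $y$ and $y'$, so it covers no large set. It covers no check set either, because each check set has two members in $A^+$. It follows that at most $|A^+|$ large sets are covered.

If fewer are covered, the light sets contribute less than $|A^+|\Lambda$, which is at most $\min\{\ell_0,\ell_1\}$. Otherwise every member of $A^+$ covers a large set, except possibly $u^*$, which then covers nothing. Thus no member of $A^+$ covers a check set. Nor does any of $y_3,\dots,y_k$: such an anchor lies in every set, so the two members of $A^+$ preceding it would both cover nothing. In this case, therefore, only checkers cover check sets.

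*Step 5: upper bounds.* Remain in the case where $|A^+|$ large sets are covered. They contribute at most $|A^+|\Lambda+\omega(A)$. By monotonicity and Equation 3, the check sets contribute at most $\omega(A)+2\,\mathrm{sat}(A)$. The total is at most $\ell_0$.

If $T_1$ is covered, let $X$ be the ideal of $A$ formed by the members preceding $z$. By Step 3, only late sets of members of $A\setminus X$ can be covered, and all parents that checkers have in $A$ lie in $X$. The light sets then contribute at most
$$|A^+|\Lambda+\omega(A\setminus X)+\omega(X)+2\,\mathrm{sat}(X)\le\ell_1.$$

Among the structures left by Step 2, the best weight is therefore $W+\ell_0$ with $T_0$ and $W+\delta+\ell_1$ with $T_1$. The second minus the first is $2(\mathrm{opt}-\tau)+1$. This is positive for a positive instance and negative otherwise. □

### 3.4 From Weights to a Database

It remains to produce these weights from data, and to make the covered switch visible in a prediction.

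**Theorem 4** *Fix $k\ge2$. Let $\pi$ be any partial ordering of $N$ variables, and let $n$ be an integer with*
$$k\le n\le\frac1{1400}\log\frac{I(\pi)}{(N+1)^2}.$$
*There are a class variable $z$, a configuration $x$ of the other variables, and an advice string of length $N^{O(1)}$, all depending only on $\pi,n,k$, with the following property. Given the advice and a Max-2-Sat instance of size $n$, one can compute in time $N^{O(1)}$ a complete database $D$ over $\{-1,+1\}^V$ such that, in the basic setting,*
$$P(z=+1\mid x,D)\ge0.58\ \text{ if the instance is positive},\qquad P(z=+1\mid x,D)\le0.42\ \text{ otherwise}.$$
*The answer can also be read from any most probable structure in $\mathcal M_k^\pi$.*

**Proof:** *The advice.* Some variable $z$ lies in at least $(I(\pi)-1)/N\ge I(\pi)/(N+1)$ antichains. The set of variables incomparable to $z$ thus has at least this many ideals. Apply Theorem 2 to that set. We obtain mutually incomparable sets $A$ and $B$ with
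$$\log I(A),\ \log I(B)\ge50n-\tfrac12\ge48n.$$
In particular $|B|\ge48n\ge3n+k+5$. The advice lists $z$, $A$, a linear extension of $B$, and the chains and functions of Lemma 4. Run Procedure 1.

*The biases.* Let
$$\varphi(\varepsilon)=\tfrac12\big[(1+\varepsilon)\ln(1+\varepsilon)+(1-\varepsilon)\ln(1-\varepsilon)\big].$$
A coin with probabilities $(1\pm\varepsilon)/2$ has entropy $\ln2-\varphi(\varepsilon)$ in nats. The function $\varphi$ is increasing on $[0,1)$, is at least $\varepsilon^2/2$, and has derivative at most $1$ on $[0,1/2]$.

Put $\eta=1/(50\Omega)$, and let $Q$ be a sufficiently large fixed power of $N$. For each set $T$, compute a nonnegative multiple $\varepsilon_T$ of $1/Q$ such that
$$\eta\lambda_T-2/Q\le\varphi(\varepsilon_T)\le\eta\lambda_T.\tag{4}$$
For $E_1,E_2,T_0,T_1$ we have $\eta\lambda_T\in[0.0198,0.0202]$, so $\varepsilon_T\in[0.19,0.21]$. Every other set has $\varepsilon_T\le\sqrt{2\eta\Gamma}=1/(100M)$. These other biases sum to at most $0.01$, and all biases sum to at most $0.85$.

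*The records.* For $U\subseteq V$ write $\chi_U(a)=\prod_{v\in U}a_v$. Let $\mathcal H$ be a multiset in $\{-1,+1\}^V$ on which any $2k+2$ coordinates are jointly uniform. The standard construction evaluates all polynomials of degree at most $2k+1$ at $N$ distinct points of a field of characteristic two, and keeps one bit of each value. It has at most $(2N)^{2k+2}$ members.

For each member $a$ of $\mathcal H$, place
$$Q\Big(1+\sum_T\varepsilon_T\chi_T(a)\Big)$$
copies of $a$ in $D$. This is a positive integer, and $D$ has $m=Q|\mathcal H|$ records. For $1\le|U|\le k+1$, the mean of $\chi_U$ over $D$ is $\varepsilon_U$ if $U$ is one of our sets, and zero otherwise.

Consequently, in any structure, all configurations of a parent set occur equally often. A variable that covers $T$ has conditional frequencies $(1+\varepsilon_T\chi_T)/2$. A variable that covers nothing has conditional frequencies $1/2$.

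*The posterior.* Under the K2 prior, a parent configuration with counts $a$ and $b$ contributes the factor $a!\,b!/(a+b+1)!$ to $P(D\mid G)$. Let $h$ be the entropy in nats of the corresponding frequencies. By the usual bounds on binomial coefficients, this factor lies between $e^{-(a+b)h}/(a+b+1)$ and $e^{-(a+b)h}$. With Equation 4 we obtain
$$m\eta\lambda(G)-\frac{2mN}{Q}-N2^k\ln(m+1)\ \le\ \ln P(D\mid G)+mN\ln2\ \le\ m\eta\lambda(G).$$
Since $1/\eta=N^{O(1)}$, a large enough power $Q$ ensures that
$$m\eta-2mN/Q-N2^k\ln(m+1)\ge N^2+10.$$

Weights are integers, and there are at most $2^{N^2}$ structures. So the structures of less than maximum weight together have at most $e^{-10}$ times the posterior probability of any one structure of maximum weight. In particular, every most probable structure has maximum weight, and Lemma 5 gives the last claim of the theorem.

*The prediction.* Averaging over the parameters of a fixed structure gives
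$$P(a\mid G,D)=2^{-N}\prod_{T\text{ covered}}\big(1+\tilde\varepsilon_T\chi_T(a)\big),\qquad\tilde\varepsilon_T=\frac{m}{m+2^{k+1}}\,\varepsilon_T.$$
For the switches, $\tilde\varepsilon_T\ge0.18$. Let $x$ set $y_2=-1$ and every other feature to $+1$. Then $\chi_{T_1}$ equals the value of $z$, and $\chi_{T_0}$ equals its negative.

The only other sets containing $z$ are the late sets, whose biases sum to at most $0.01$. If the instance is positive, Lemma 5 shows that every structure of maximum weight gives odds for $z=+1$ of at least
$$\frac{1.18}{0.82}\cdot0.98>1.41,$$
that is, probability more than $0.585$. If the instance is not positive, the same holds for $z=-1$.

Finally, $2^NP(a\mid G,D)$ always lies in $[0.15,e^{0.85}]$. Conditioning on $x$ therefore changes the relative probability of two structures by a factor less than $16$. The structures of less than maximum weight retain total probability below $16e^{-10}<0.001$, and the stated bounds follow. □

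## 4. The Tractable Orderings

We now combine the bounds, and then evaluate the resulting criterion on examples.

### 4.1 The Dichotomy

**Assumption 2 (Non-uniform exponential time hypothesis)** *There is a $\gamma>0$ such that, for all sufficiently large $n$, no Boolean circuit of size $2^{\gamma n}$ decides satisfiability of 3-CNF formulas on $n$ variables.*

We assume hardness for circuits, and at all large lengths, because we place no condition on the family of orderings. It may be hard to generate, and its sizes may have large gaps.

**Theorem 5** *Fix $k\ge2$, work in the basic setting, and suppose that Assumption 2 holds. There are constants $c,C>0$ such that, for every $\pi$, a Boolean circuit needs size at least $I(\pi)^c-N^C$ to do either of the following on all databases of at most $N^C$ records: approximate within $1/20$ the model-averaged probability of a given class variable given all other variables, or output a most probable structure in $\mathcal M_k^\pi$.*

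*Consequently, for every family $\Pi$ of partial orderings, the following are equivalent.*

1. *$I(\pi)$ is bounded by a polynomial in $N$ on $\Pi$.*
2. *Exact model-averaged probabilities of complete configurations can be computed in polynomial time on $\Pi$.*
3. *Model-averaged class probabilities, given all features, can be approximated within $1/20$ in randomized polynomial time on $\Pi$.*
4. *A most probable structure can be found in polynomial time on $\Pi$.*
5. *The polynomials $\Phi_\pi$, for $\pi\in\Pi$, have sum-product circuits of polynomial size.*

*The equivalence of 1 and 5, and the implications from 1, do not need Assumption 2.*

**Proof:** For every $\epsilon>0$, the sparsification lemma rewrites a 3-CNF formula on $n$ variables as a disjunction of at most $2^{\epsilon n}$ such formulas with $O_\epsilon(n)$ clauses each, in time $2^{\epsilon n}n^{O(1)}$ (Impagliazzo, Paturi and Zane, 2001). The reduction of Garey, Johnson and Stockmeyer (1976) turns each of them into a Max-2-Sat instance of linear size. Assumption 2 therefore gives a $\gamma'>0$ such that Max-2-Sat of size $n$ needs circuits of size $2^{\gamma'n}$ for all large $n$.

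Let $n=\lfloor\frac1{1400}\log(I(\pi)/(N+1)^2)\rfloor$. If $I(\pi)<(N+1)^4$, or if $n$ is below a fixed constant, then $I(\pi)$ is polynomial in $N$ and the bound is trivial for large $C$.

Otherwise $n$ is at least a constant multiple of $\log I(\pi)$. Compose the given circuit with the reduction of Theorem 4, with the advice built in. This adds $N^{O(1)}$ gates and decides Max-2-Sat of size $n$. The size bound follows.

Statement 1 implies statements 2 to 5 by Theorem 1 and Equation 1, since all rational numbers involved have polynomially many bits. Statement 5 implies statement 1 by Theorem 3, and statement 2 implies statement 3.

Finally, suppose that statement 3 or 4 holds. For each fixed $\pi\in\Pi$, the algorithm yields a circuit of size $N^{O(1)}$ for databases of at most $N^C$ records. In the randomized case we first take the median of polynomially many runs and fix a random string that works for all inputs. The size bound gives $I(\pi)^c\le N^{O(1)}$, which is statement 1. □

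### 4.2 Three Kinds of Prior Knowledge

In these examples, statements of intractability are conditional on Assumption 2.

*Levels.* Suppose the variables are divided into ordered levels of sizes $n_1,\dots,n_\ell$, as in Dash and Cooper (2004), but arcs within a level are allowed. Then $I(\pi)=1+\sum_i(2^{n_i}-1)$. Averaging is tractable exactly when every level has $O(\log N)$ variables.

*Separate timelines.* Suppose there are $w$ groups of equal size, each totally ordered, with nothing known between groups. Then $I(\pi)=(N/w+1)^w$, and averaging is tractable exactly when $w$ is bounded. Width therefore does not decide the question. Levels of width $\log N$ are tractable, while timelines of width $\log\log N$ are not.

*Random comparisons.* Suppose a hidden total ordering exists, and the relative order of each pair is revealed independently with probability $p$. Let $\pi$ be the transitive closure, and put $q=1-p$.

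A set $X$ is an ideal with probability $q^{\mathrm{inv}(X)}$, where $\mathrm{inv}(X)$ counts the pairs in which a non-member precedes a member in the hidden ordering. Sets of a given size correspond to distinct integer partitions, with $X$ giving a partition of $\mathrm{inv}(X)$. Using $1-q^j\ge jpq^j$,
$$E\,I(\pi)\le(N+1)\prod_{i\ge1}\frac1{1-q^i}=(N+1)\exp\sum_{j\ge1}\frac{q^j}{j(1-q^j)}\le(N+1)e^{2/p}.$$

In the other direction, let $s=\min\{N,\lfloor1/p\rfloor\}$. The $j$-th variable is minimal with probability $q^{j-1}\ge1-(j-1)p$, independently of the others. The first $s$ variables thus include at least $s/2$ minimal ones in expectation. Minimal variables form an antichain, so $I(\pi)\ge2^{s/4}$ with probability tending to one as $s\to\infty$.

With high probability, then, averaging has polynomial cost if $p\log N$ is bounded away from zero, and superpolynomial cost if $p\log N\to0$.

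## 5. Discussion

For fixed $k\ge2$, the number of ideals measures the computational value of ordering knowledge. It determines, up to a polynomial, the size of the smallest sum-product circuit for the sum over structures. Under Assumption 2 it also determines the worst-case cost of prediction and of structure selection. In particular, no family of partial orderings makes selection tractable while leaving averaging intractable. Nor does any make rough prediction tractable while leaving exact prediction intractable.

The results have several limits. The exponents in the lower bounds are small, so the theorems locate the boundary of polynomial time without identifying the fastest algorithm. The hard databases are worst cases, and typical data may be easier. The condition $k\ge2$ cannot be dropped from Theorem 5, since with one parent per node and no ordering the matrix-tree theorem applies (Meila and Jaakkola, 2000; Ziebart, Dey and Bagnell, 2007).

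Three questions remain open. The first is the corresponding classification for $k=1$. The second is whether the advice in Theorem 4 can be computed efficiently, which would allow a uniform hypothesis for efficiently generated families. The third concerns knowledge given as an arbitrary set of forbidden arcs. Forbidding each single arc that contradicts $\pi$ gives the class $\mathcal M_k^\pi$ when $\pi$ is a division into levels. For other orderings it can give a larger class, which we have not classified.
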